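# SVD Has the Smallest Singular Set Among Equivariant Orthogonalizations onto SO(3)

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonalization layer converts a $3\times3$ network output into a rotation. Every rotation-equivariant layer has singular inputs, near which its output is unstable. SVD orthogonalization is known to be more accurate than Gram-Schmidt, and it has been suggested that it gives up a little continuity in exchange. We ask which orthogonalization is the least singular. For a rotation corrupted by Gaussian noise of any level, we prove that SVD minimizes the leading coefficient of the probability of lying within relative distance $\varepsilon$ of a singularity. The minimum is over all equivariant, scale-invariant layers, with no regularity assumed of their singular sets. Any layer that ties with SVD is singular wherever SVD is. The same holds for absolute distance at noise levels up to $1/2$. As a consequence, SVD also has the lightest tail of exploding gradients.

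## 1 Introduction

No orthogonalization that respects rotations can be continuous on all $3\times 3$ matrices. A layer must therefore put its singularities somewhere. Which layer puts them where they are least often encountered?

Levinson et al. [1] compare special orthogonalization by SVD, $\mathtt{SVDO}^+$, with the Gram-Schmidt procedure $\mathtt{GS}^+$ on inputs $M=R_0+\sigma N$. They show that SVD halves the expected squared error for small $\sigma$. They also remark that Gram-Schmidt is continuous on a slightly larger domain, which suggests a trade-off between accuracy and continuity.

That comparison sets aside all matrices of determinant zero. Both maps extend continuously across most of those matrices. After extension, both singular sets have codimension two and neither contains the other. So the meaningful comparison is by size, and it can be made among all layers at once. Our contributions are:

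- A proof that the singular set of $\mathtt{SVDO}^+$ is the smallest possible under the noise model of [1], with the exact constant and a uniqueness statement.
- A matching sharp lower bound on the tail of the Jacobian norm.
- Closed-form constants for SVD and Gram-Schmidt on pure noise.

## 2 Related Work

Zhou et al. [2] connected continuity of rotation representations to learning and introduced the Gram-Schmidt layer. The SVD layer is analyzed in [1] and by Brégier [3]. Choy [4] studies the Jacobians of the two layers. These works compare particular maps.

That equivariant frames must have singularities is known in machine learning [5] and, earlier, in molecular physics. Littlejohn et al. [6, 7] study the topologically forced singularities of body frames for three and four atoms. Their examples include the Eckart frame, which is Procrustes alignment. We are not aware of an earlier solution to the problem of minimizing the measure of these singularities for $3\times3$ inputs.

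Measuring conditioning by the volume of a tube around the ill-posed inputs follows Demmel [8]. Breiding, Kozhasov and Lerario [9] compute such a volume for symmetric matrices with a repeated eigenvalue.

The closest work in method is Liu's recent proof [10] that the cone over the Veronese surface minimizes Euclidean area modulo 2. Building on ideas of Morgan, Liu averages projections onto the tangent planes of the cone and bounds the average by the Lieb–Solovej inequality. We use the same projections. Our problem has a curved metric and a non-constant weight, so we prove a stronger projection inequality (Lemma 1) and combine it with a nonlinear change of variables.

Cui, Jiao and Zhu [11] apply Liu's method to determinantal cones, including the $3\times2$ matrices on which Gram-Schmidt fails. Those results compare sets with the same boundary in a ball. They do not rank different orthogonalizations, whose singular sets are different cones.

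## 3 Analysis

We first define the competing layers and the size of a singular set. We then state the main result and its consequences.

Write $M=U\,\mathrm{diag}(s_1,s_2,s_3)V^T$ with $U,V\in SO(3)$ and $s_1\ge s_2\ge|s_3|$, so that $s_3$ has the sign of $\det M$. Then $\mathtt{SVDO}^+(M)=UV^T$. Distances and the norm $|\cdot|$ are Frobenius, and $\|M\|_2=s_1$.

**Definition.** An *orthogonalization* consists of a closed set $Z\subset\mathbb R^{3\times3}$, its *singular set*, and a continuous map $f:\mathbb R^{3\times3}\setminus Z\to SO(3)$, such that for all $c>0$ and $R\in SO(3)$,
$$cRZ=Z,\qquad f(cRM)=Rf(M).$$

The two standard examples have singular sets
$$Z_{\rm SVD}=\{s_2+s_3=0\},\qquad Z_{\rm GS}=\{\text{the first two columns are dependent}\}.$$
The definition also covers weighted Procrustes maps and learned equivariant layers. It imposes no accuracy requirement.

Let $M=R_0+\sigma N$, where $R_0\in SO(3)$ and $N$ has i.i.d. standard Gaussian entries. By $\sigma=\infty$ we mean $M=N$. For $q\in\{0,1\}$ define
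$$c_q(Z)=\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\,\mathbb P\big[\operatorname{dist}(M,Z)\le\varepsilon\|M\|_2^{\,q}\big].$$
Thus $c_0$ uses absolute distance, while $c_1$ is the tail coefficient of the condition number $\|M\|_2/\operatorname{dist}(M,Z)$. If $Z$ were the set of non-invertible matrices, this ratio would be the usual matrix condition number.

### 3.1 $\mathtt{SVDO}^+$ is the least singular orthogonalization

**Proposition 1.** *Suppose that $q=1$ and $0<\sigma\le\infty$, or that $q=0$ and $0<\sigma\le\frac12$. Then every orthogonalization satisfies*
$$c_q(Z)\ \ge\ c_q(Z_{\rm SVD}).$$
*The right side is a finite, positive limit. If $\sigma<\infty$ and equality holds, then $Z\supseteq Z_{\rm SVD}$.*

*Proof (sketch; the complete proof is in Appendix A).* The constant $c_q(Z)$ is at least a weighted area of $Z$. Pass to the Gram matrix $G=M^TM/|M|^2$, which lies in a five-dimensional affine space. There $Z_{\rm SVD}$ becomes the cone on which the two smallest eigenvalues agree.

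Consider the affine 2-planes parallel to a normal plane of this cone. Almost every such plane that meets the cone does so exactly once. Because $SO(3)$ is not simply connected, it must also meet the image of $Z$. We bend the planes by a radial map and count intersections. The count is at most the weighted area for every $Z$, and equals it for $Z_{\rm SVD}$.

### 3.2 Gradients

Let $\|f'(M)\|$ be the operator norm of the Jacobian, and set $\kappa_f=\|M\|_2^{\,q}\,\|f'(M)\|$. The quantity $\mathbb E(\kappa_f-t)_+$ is the expected amount removed by clipping $\kappa_f$ at level $t$.

**Corollary 1.** *Let $q,\sigma$ be as in Proposition 1. Suppose that $Z$ is semialgebraic of codimension at least two and that $f$ is $C^1$ off $Z$. Then*
$$\liminf_{t\to\infty}\ t\,\mathbb E(\kappa_f-t)_+\ \ge\ 2c_q(Z_{\rm SVD})=\lim_{t\to\infty}\ t\,\mathbb E(\kappa_{\mathtt{SVDO}^+}-t)_+ .$$

The proof is in Appendix B.

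### 3.3 Comparison with Gram-Schmidt

The matrix $\mathrm{diag}(1,1,-1)$ lies in $Z_{\rm SVD}$ but not in $Z_{\rm GS}$. Hence Gram-Schmidt is strictly worse at every finite noise level covered by Proposition 1. For pure noise the constants are explicit (Appendix C):

| | $c_0$ | $c_1$ |
|---|---|---|
| $\mathtt{SVDO}^+$ | $\frac32-\frac1{\sqrt3}\approx0.923$ | $\frac{11}2-\frac1{3\sqrt3}\approx5.308$ |
| $\mathtt{GS}^+$ | $1$ | $\frac{11}2+\frac{\ln(1+\sqrt2)}{2\sqrt2}\approx5.812$ |

### 3.4 Summary

Under Gaussian noise, no orthogonalization has a lighter condition number tail than SVD. For finite noise, a layer that ties with SVD is at least as close to a singularity at every input. The same constant gives the sharp bound on large gradients.

## 4 Conclusion

In the noise model of [1], the accuracy of SVD orthogonalization costs nothing in continuity: its singular set is the smallest that equivariance allows. We have not determined the minimizer of $c_0$ for $\sigma>\frac12$, and we have not treated $SO(n)$ for $n>3$.

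## A Complete proof of Proposition 1

Besides the area and coarea formulas, we use two standard facts [12, 13]. Here $\mathcal H^k$ is Hausdorff measure, and "rectifiable" means countably rectifiable.

- The lower $k$-dimensional Minkowski content of a compact $k$-rectifiable set is at least its $\mathcal H^k$ measure. For compact semialgebraic sets of dimension at most $k$, the content exists and equals $\mathcal H^k$.
- A Borel set of $\sigma$-finite $\mathcal H^k$ measure splits into a rectifiable part and a purely unrectifiable part. The latter has null projection onto almost every $k$-plane (Besicovitch–Federer).

### A.1 Reduction to a weighted area

Let $\mathbb A$ be the affine space of symmetric $3\times3$ matrices of trace one, and let $\mathcal D\subset\mathbb A$ consist of the positive semidefinite ones. For $G\in\mathbb A$ with eigenvalues $g_1\ge g_2\ge g_3$, put
$$\Gamma=G-\tfrac13I,\quad \lambda=\tfrac{g_2+g_3}2,\quad \delta=\tfrac{g_2-g_3}2,\quad D=g_1-\lambda=1-3\lambda,\quad \rho=\sqrt{D^2+3\delta^2}.$$
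Then $3g_1=1+2D$, $|\Gamma|^2=\frac23\rho^2$, $\delta\le D$ and $D\le\rho\le2D$. On $\mathcal D$ we have $\rho\le1$.

Let $X$ be the Riemannian quotient of $\{|M|=1,\ \operatorname{rank}M\ge2\}$ by left multiplication by $SO(3)$. It is a 5-manifold. The orbit of $M$ has volume $O$ proportional to $\prod_{i<j}\sqrt{g_i+g_j}$, where $G=M^TM$. The map $\gamma:X\to\mathcal D$, $\gamma(M)=M^TM$, is smooth. It is a diffeomorphism onto its image on each of $\{\det>0\}$, $\{\det<0\}$ and $\{\det=0\}$. It maps the quotient $E_{\rm SVD}$ of $Z_{\rm SVD}$ bijectively onto
$$C=\{\delta=0,\ D<1\}.$$
We write $C_\infty=\{\delta=0,\ D\ge1\}$ for the rest of this cone.

We may assume $c_q(Z)<\infty$. Along a sequence $\varepsilon\to0$, the set $Z\cap\{|M|=1\}$ is then covered by $O(\varepsilon^{-6})$ balls of radius $\varepsilon$. So it has finite $\mathcal H^6$ measure, and its quotient in $X$ has $\sigma$-finite $\mathcal H^3$ measure. Let $E$ be the rectifiable part of that quotient.

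Our events are left invariant, so we may take $R_0$ uniformly random. The density $\varphi$ of $M$ is then proportional to $e^{-|M|^2/2\sigma^2}F(M/\sigma^2)$, where
$$F(M)=\int_{SO(3)}e^{\langle R,M\rangle}\,dR .$$
For $|M|=1$ define
$$W(M)=\int_0^\infty r^{6+2q}e^{-r^2/2}F(rM/\sigma)\,dr.$$
For $\sigma=\infty$, $\varphi$ is the standard Gaussian density and $W$ is constant.

Let $Z'\subset Z$ be the cone over the orbits in $E$. Apply the Minkowski bound to finitely many disjoint compact pieces of $Z'$ on which $\varphi$ and $\|M\|_2$ are nearly constant. Exhausting $Z'$ gives
$$c_q(Z)\ \ge\ \pi\int_{Z'}\|M\|_2^{2q}\varphi\,d\mathcal H^7=b_1\int_E g_1^q\,W\,O\,d\mathcal H^3, \tag{1}$$
where $b_1>0$ depends only on $q$ and $\sigma$. If $Z$ is semialgebraic of dimension at most seven, then $c_q(Z)$ is a limit and (1) is an equality. The unbounded part is controlled by scaling and Gaussian decay.

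We identify symmetric matrices modulo $I$ with the traceless ones, $\mathrm{Sym}_0$, and write $|A|_0$ for the norm of the traceless part. For $G\succ0$ define a second Euclidean norm and its dual:
$$|A|_G^2=\operatorname{tr}(GA^2)-(\operatorname{tr}GA)^2,\qquad |S|_*^2=\sum_{i,j}\frac{2S_{ij}^2}{g_i+g_j}\quad(S\in\mathrm{Sym}_0).$$
Matrix entries are taken in an ordered eigenbasis of $G$.

Given a unit simple 3-vector tangent to $X$, let $\omega\in\Lambda^2\mathrm{Sym}_0$ be the Hodge dual of its image under $d\gamma$. The covector $d\gamma^*A=2M(A-\operatorname{tr}(GA)I)$ has length $2|A|_G$. Therefore $|\omega|_G=\frac14|\det d\gamma|$. The form $|\cdot|_G^2$ has determinant $3\det G\prod_{i<j}\frac{g_i+g_j}2$, so
$$\frac{|\omega|_G}{\sqrt{g_2g_3}}=b_0\sqrt{g_1}\;O \tag{2}$$
for an absolute constant $b_0>0$.

### A.2 Averaged projections

For a unit vector $e\in\mathbb R^3$, let $P_e=\{S\in\mathrm{Sym}_0:Se=0\}$, and let $p_e$ be its unit 2-vector. The normal plane of $C$ at $G$ is $P_v$, where $v$ is the top eigenvector of $G$. With $e$ uniform on the sphere, define
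$$J(\omega)=\tfrac83\,\mathbb E_e|\langle\omega,p_e\rangle| .$$
If $\omega$ is dual to a unit simple 3-vector, then $|\langle\omega,p_e\rangle|$ is the Jacobian of projection along $P_e$. Let $\operatorname{spr}(A)$ be the largest eigenvalue of $A$ minus the smallest.

**Lemma 1.** *$J$ is a norm, $J(p_n)=1$ for every unit vector $n$, and*
$$J(A\wedge B)\le \operatorname{spr}(A)\,|B|_0/\sqrt2 .$$

Since $\operatorname{spr}(A)\le\sqrt2|A|_0$, this contains Liu's projection inequality [10].

*Proof.* For an oriented orthonormal basis $x,y$ of $e^\perp$,
$$\langle A\wedge B,p_e\rangle=(A_{xx}-A_{yy})B_{xy}-(B_{xx}-B_{yy})A_{xy}.$$
Write $e=cn+sr$ with $r\perp n$ a unit vector and $s=\sqrt{1-c^2}$. Take $x=cr-sn$ and $y=n\times r$. Here $c$ is uniform on $[-1,1]$.

This gives $\langle p_n,p_e\rangle=(c+c^3)/2$, so $J(p_n)=1$. The space $\Lambda^2\mathrm{Sym}_0$ is the sum of the irreducible representations of dimensions 3 and 7. The kernel of $J$ is invariant, and $c+c^3$ has nonzero harmonics of degrees 1 and 3. Hence the kernel is zero.

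If $A$ has eigenvalues $\alpha_1\ge\alpha_2\ge\alpha_3$ and unit eigenvectors $n_i$, then
$$A=\alpha_2I+(\alpha_1-\alpha_2)n_1n_1^T-(\alpha_2-\alpha_3)n_3n_3^T.$$
So it suffices to prove the inequality for $A=nn^T$. The pairing is then $s^2(cB_{ry}-sB_{ny})$.

Let $\beta$ be the length of the component of $Bn$ in $n^\perp$. Let $b$ be half the eigenvalue gap of $B$ compressed to $n^\perp$. Then $\beta^2+b^2\le|B|_0^2/2$, $|B_{ry}|\le b$, and $B_{ny}=\beta\cos\phi$ with $\phi$ uniform. Averaging over the sign of $c$ bounds the absolute pairing by $s^2\max(|c|b,\,s\beta|\cos\phi|)$.

For $a,a'\ge0$,
$$\mathbb E_\phi\max(a,a'|\cos\phi|)\le\sqrt{a^2+4a'^2/\pi^2}.$$
This is clear if $a\ge a'$. Otherwise put $a=a'\sin\vartheta$ with $0\le\vartheta<\pi/2$. The left side is $\frac{2a'}\pi(\vartheta\sin\vartheta+\cos\vartheta)\le\frac{2a'}\pi\sqrt{1+\vartheta^2}$, and $\vartheta\le\frac\pi2\sin\vartheta$.

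Finally, $\mathbb Es^3=3\pi/16$ and $\mathbb Esc^2=\pi/16$. By Cauchy–Schwarz,
$$\big(\mathbb E|\langle nn^T\wedge B,p_e\rangle|\big)^2\le\mathbb Es^3\cdot\mathbb E\Big[sc^2b^2+\tfrac4{\pi^2}s^3\beta^2\Big]=\tfrac{3\pi^2}{256}b^2+\tfrac9{64}\beta^2\le\tfrac9{64}(b^2+\beta^2).\qquad\square$$

### A.3 The noise weight

Let $W_0(\rho)$ be the value of $W$ at the unit-norm points of $Z_{\rm SVD}$ with $D=\rho$.

**Lemma 2.** *$W_0$ is $C^1$ and nondecreasing on $[0,1]$, and $W(M)\ge W_0(\rho)$ on $X$. If $q=0$ and $\sigma\le\frac12$, then moreover*
$$W(M)\ge W_0(\rho)\Big(1+\frac{D\delta^2}\lambda\Big),\qquad W_0(u\rho)\le W_0(\rho)\,e^{-\rho^2(1-u^2)/3}\quad(0\le u\le1). \tag{3}$$
*For $\sigma<\infty$, these lower bounds on $W(M)$ are strict off $Z_{\rm SVD}$.*

*Proof.* The case $\sigma=\infty$ is trivial. Let $|M|=1$ and $x>0$.

**Sign of the determinant.** If $\det M>0$, we may assume $M\succ0$. The $k$th moment of $\langle R,M\rangle$ is $\operatorname{tr}(\Pi_kM^{\otimes k})\ge0$, where $\Pi_k=\int R^{\otimes k}dR$ is an orthogonal projection. Since $\Pi_3\ne0$, we get $F(xM)>F(-xM)$. So it suffices to treat $\det M=-\eta\le0$.

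**Comparison at fixed determinant.** As a function of the unit quaternion of $R$, $\langle R,M\rangle$ is a quadratic form. Its eigenvalues are $\pm s_1\pm s_2\pm s_3$ with an even number of minus signs. Its characteristic polynomial is
$$P(y)=y^4-2y^2+8\eta y+\tfrac13(4\rho^2-1).$$
Evaluating a Gaussian integral on $\mathbb R^4$ in polar coordinates gives, for large $y$,
$$\int_0^\infty e^{-yx}\,xF(xM)\,dx=P(y)^{-1/2}. \tag{4}$$

On $Z_{\rm SVD}$ we have $\eta=\eta_0(\rho):=(1-\rho)\sqrt{(1+2\rho)/27}$. The coefficients of $P$ are smooth in $\rho$ there, so $W_0$ is $C^1$. Note that $\eta_0'(\rho)\le-\rho/3$ and $\eta_0(\rho)\le\lambda$. For general $M$,
$$27\big(\eta_0(\rho)^2-\eta^2\big)=2(\rho^3-D^3)+18D\delta^2\ge27D\delta^2,$$
and hence
$$\eta_0(\rho)-\eta\ge D\delta^2/(2\lambda). \tag{5}$$

Let $\tilde M\in Z_{\rm SVD}$ have unit norm and determinant $-\eta$. By (5) it has $\tilde\rho\ge\rho$, so $P=\tilde P-\epsilon$ with $\epsilon\ge0$. Expand $P^{-1/2}$ in powers of $\epsilon$. Each term is a nonnegative multiple of $\tilde P^{-k-1/2}$. This is the Laplace transform of a positive function, because $\tilde P$ has real roots. Thus $F(xM)\ge F(x\tilde M)$.

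**Variation along $Z_{\rm SVD}$.** Here the signed singular values are $(s_1,s,-s)$, with $s_1^2+2s^2=1$. Put $z=y-s_1$. Then $P=z^2Q$ with $Q=(z+2s_1)^2-4s^2$. At fixed $y$, the derivative $\partial_\eta P$ is linear in $y$ with slope 8 and vanishes at the double root. So it equals $8z$, and
$$P^{-1/2}=Q^{-1/2}\cdot z^{-1},\qquad-\partial_\eta P^{-1/2}=4\,Q^{-1/2}\cdot(z^2Q)^{-1}.$$
In the variable $z$, the function $Q^{-1/2}$ is the Laplace transform of $k(t)=e^{-2s_1t}I_0(2st)$, where $I_0$ is the modified Bessel function. Likewise $(z^2Q)^{-1}$ is the transform of
$$h(x)=\int_0^x(x-t)e^{-2s_1t}\,\frac{\sinh 2st}{2s}\,dt.$$
By (4),
$$-\partial_\eta\log F(xM)=\frac{4\int_0^xk(t)h(x-t)\,dt}{\int_0^xk(t)\,dt}>0. \tag{6}$$
Together with (5), this proves the first sentence of the lemma and its strictness.

**A quantitative bound.** For $b\ge s_1$,
$$h(x)\ge\int_0^\infty(x-t)te^{-2bt}dt=\frac{x-1/b}{4b^2}.$$
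So (6) is at least $(x-m-1/b)/b^2$, where $m$ is the mean of the density proportional to $k$ on $[0,x]$. Since $k'/k\le-2(s_1-s)\le0$, we have $m\le x/2$ and $m\le1/(2(s_1-s))$.

- If $s_1^2\ge\frac35$, take $b=1$. Then $m\le2$, and (6) is at least $x-3$.
- If $s_1^2\le\frac35$, take $b^2=\frac35$. Then (6) is at least $\frac53(\frac x2-1.3)$.

Each bound is an increasing affine function of $x$ that equals 2 at $x=5$.

For $q=0$, $-\partial_\eta\log W$ is the mean of (6) at $x=r/\sigma$, under the density proportional to $r^6e^{-r^2/2}F(rM/\sigma)$. The factor $F$ increases with $r$, being convex with zero derivative at $0$. So the mean of $r$ is at least $\mathbb E\chi_7>5/2$. For $\sigma\le\frac12$ it follows that $-\partial_\eta\log W\ge2$ along $Z_{\rm SVD}$. With (5) and $\eta_0'\le-\rho/3$, this gives (3). Strictness follows from $e^t>1+t$ for $t>0$, or from the first step when $\det M>0$. $\square$

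### A.4 A radial change of variables

Define functions $w$ and $\theta$ by
$$\begin{aligned}
q=1:&\quad w=\sqrt{\tfrac{1+2D}3}\;W_0(\rho), &&\theta=1;\\
q=0:&\quad w=\sqrt{\tfrac3{1+2\rho}}\;W_0(\rho), &&\theta=\sqrt{\tfrac{1+2\rho}{1+2D}}\,\Big(1+\tfrac{D\delta^2}\lambda\Big).
\end{aligned}$$
By Lemma 2,
$$g_1^qW\ \ge\ \theta\sqrt{g_1}\,w. \tag{7}$$
Equality holds on $Z_{\rm SVD}$, and only there if $\sigma<\infty$.

Extend $w(D,\rho)$ to all $D,\rho\ge0$ as a $C^1$ function lying between two positive constants. Put
$$\hat w=3\int_0^1u^2w(uD,u\rho)\,du,\qquad \Phi(G)=\tfrac13I+\hat w^{1/3}\,\Gamma .$$
Integration by parts gives $\langle\Gamma,\nabla\hat w\rangle=3(w-\hat w)$. Hence $\Phi$ is a locally bi-Lipschitz homeomorphism of $\mathbb A$ that preserves each ray from $I/3$.

The rank-one update formulas give $\det d\Phi=\hat w^{2/3}w$ and $(d\Phi)^{-1}=\hat w^{-1/3}L$, where
$$LS=S-t_1\frac{S_{11}}{\Gamma_{11}}\Gamma-t_2\frac{\langle S,\Gamma\rangle}{|\Gamma|^2}\Gamma,\qquad t_1=\frac{D\,\partial_D\hat w}{3w},\quad t_2=\frac{\rho\,\partial_\rho\hat w}{3w},\quad t_1+t_2=1-\frac{\hat w}w .$$
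So $\Phi$ acts on Hodge duals of 3-vectors by
$$\Phi_*(A\wedge B)=w\,L^*A\wedge L^*B.$$

Where $g_1=g_2$, this formula still computes tangential Jacobians almost everywhere on a rectifiable set, for any choice of top eigenvector $v$. Indeed, $v^TGv$ touches $g_1$ from below, so their tangential derivatives agree wherever they exist.

**Lemma 3.** *For $G\succ0$ with $G\ne I/3$, and every simple 2-vector $\omega$,*
$$J(\Phi_*\omega)\le\theta\,w\,\frac{|\omega|_G}{\sqrt{g_2g_3}} .$$
*Equality holds when $G\in C$ and $\omega$ is normal to $C$.*

*Proof.* In the equality case, $L^*$ fixes the normal plane, $\theta=1$, and $|p_v|_G=\lambda=\sqrt{g_2g_3}$. So equality follows from $J(p_v)=1$.

Put $T=1/g_2+1/g_3=2\lambda/(g_2g_3)$, and let $E_{ij}$ be the matrix units. We will show that
$$|L^*E_{11}|_0^2\le2g_1,\qquad |LS|_*^2\le\theta^2T \tag{8}$$
for every $S=yy^T-y'y'^T$ with $y,y'$ orthonormal.

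**Why (8) suffices.** Write $\omega=A\wedge B$, where $B_{22}=B_{33}$ and $A$ is orthogonal to $B$ for $|\cdot|_G$. Subtract a multiple of $I$ so that $B_{22}=B_{33}=0$. The map $L^*$ preserves diagonal matrices and fixes off-diagonal ones. Thus
$$|B|_G^2=2\lambda g_1B_{11}^2+\sum_{i<j}(g_i+g_j)B_{ij}^2\ \ge\ \lambda\,|L^*B|_0^2 .$$
Also $\operatorname{spr}(L^*A)=\max_S\langle A,LS\rangle\le\theta\sqrt T\,|A|_G$. Lemma 1 now gives the claim.

Below, $n=y\times y'$. Since $S^2=I-nn^T$ and $\operatorname{adj}S=-nn^T$,
$$S_{ii}S_{jj}=S_{ij}^2-n_k^2\qquad(\{i,j,k\}=\{1,2,3\}). \tag{9}$$

**Three basic maps.** Let $L_0$ be the identity, let $L_1S=S-\frac32S_{11}\Gamma$, and let $L_2$ be the orthogonal projection onto $\Gamma^\perp$. We claim that each satisfies (8) with $\theta=1$.

The first inequality holds because $L_1^*E_{11}=(1-D)E_{11}$, $L_2$ is a contraction, and $|E_{11}|_0^2=\frac23\le2g_1$.

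For the second, put $h_j=1/g_j-1/g_1\ge0$ for $j=2,3$. For $L_0$,
$$|S|_*^2\le\operatorname{tr}(S^2G^{-1})=T-\sum_jh_jn_j^2 .$$

For $L_1$, we have $\langle S,\Gamma\rangle_*=-\frac13\sum_jh_jS_{jj}$ and $|\Gamma|_*^2=-\frac13\sum_jh_j\Gamma_{jj}\le\frac19\sum_jh_j$. Therefore
$$|L_1S|_*^2\le|S|_*^2+\sum_jh_jS_{11}(S_{11}+S_{jj})\le|S|_*^2+\sum_jh_jn_j^2\le T,$$
using $\operatorname{tr}S=0$ and (9).

For $L_2$, the diagonal $(x_1,x_2,x_3)$ of $L_2S$ is proportional to $(g_2-g_3,\,g_3-g_1,\,g_1-g_2)$. So $x_3^2\le x_2^2$, which gives $\sum x_i^2/g_i\le\frac T2\sum x_i^2$. The off-diagonal coefficients satisfy $2/(g_i+g_j)\le T/2$. Hence $|L_2S|_*^2\le\frac T2|L_2S|^2\le T$.

By convexity, every convex combination of $L_0,L_1,L_2$ satisfies (8).

**The case $q=1$.** Here $t_1,t_2\ge0$. Since $\partial_Dw\le w$, we have $t_1/D\le\hat w/(3w)\le1-t_2$. So
$$L=(1-t_1/D-t_2)L_0+(t_1/D)L_1+t_2L_2$$
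is a convex combination, and (8) holds.

**The case $q=0$.** Here $t_1=0$. Put $\tau=-t_2=\hat w/w-1>-1$. If $\tau\le0$, then $L$ is a convex combination of $L_0$ and $L_2$. So assume $\tau>0$.

We first bound $\tau$. Let $\mathbb E_u$ denote the average against $3u^2du$ on $[0,1]$, and put
$$\alpha=\frac{2\rho(1-u)}{1+2u\rho},\qquad\beta=\frac23\rho^2(1-u^2).$$
By Jensen's inequality, (3), and $e^{-\beta}\le1/(1+\beta)$,
$$(1+\tau)^2-1\le\mathbb E_u\frac{\alpha-\beta}{1+\beta}\le\max\{0,\ \mathbb E_u(\alpha-\beta)\}.$$
The last step holds because $\alpha-\beta$ changes sign at most once, from positive to negative, while $1/(1+\beta)$ is increasing in $u$ and at most 1.

We have $\mathbb E_u\beta=\frac4{15}\rho^2$. The function $\frac2\rho\mathbb E_u\alpha$ is convex in $\rho$. It equals $1$ at $\rho=0$ and $\frac94\ln3-2<\frac8{15}$ at $\rho=1$, so it is at most $1-\frac7{15}\rho$. Consequently
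$$2\tau+\tau^2\le\tfrac12\rho(1-\rho)\le\tfrac32\rho\lambda. \tag{10}$$
In particular $(1+\tau)^2\le1+\rho/2\le3g_1$. As $L^*$ has operator norm $1+\tau$, this gives the first inequality in (8).

For the second, set $T_k=|L(E_{ii}-E_{jj})|_*^2$, where $\{i,j,k\}=\{1,2,3\}$. Explicitly,
$$T_k=\frac1{g_i}+\frac1{g_j}+\frac{(g_i-g_j)^2}{|\Gamma|^2}\Big(\frac{2\tau}{3g_ig_j}+\tau^2\frac{|\Gamma|_*^2}{|\Gamma|^2}\Big)\ \ge\ \frac4{g_i+g_j}.$$
The diagonal of $S$ contributes $-\sum_{i<j}T_kS_{ii}S_{jj}$ to $|LS|_*^2$. By (9),
$$|LS|_*^2=\sum_kT_kn_k^2+\sum_{i<j}\Big(\frac4{g_i+g_j}-T_k\Big)S_{ij}^2\le\max_kT_k .$$
It remains to show that $T_k\le\theta^2T$ for each $k$.

*The bound for $k=1$.* We have
$$|\Gamma|_*^2=\frac19\sum_{i<j}\frac{(g_i-g_j)^2}{g_ig_j}\le\frac{|\Gamma|^2}{3g_2g_3}.$$
With (10), this gives
$$\frac{T_1}T\le1+\frac{(2\tau+\tau^2)\delta^2}{\rho^2\lambda}\le1+\frac{3\delta^2}{2\rho}.$$
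On the other hand,
$$\theta^2\ge1+\frac{2(\rho-D)}{1+2D}+\frac{2D\delta^2}\lambda,\qquad \rho-D\ge\frac{3\delta^2}{2\rho}.$$
If $D\le\frac12$, the middle term suffices. If $D\ge\frac12$, the last term suffices, since $2D/\lambda\ge6\ge3/(2\rho)$.

*The bound for $k=2,3$.* Since $\Gamma_{33}^2\le\frac23|\Gamma|^2$, we have $|\Gamma|_*^2\le\frac23T|\Gamma|^2$. The triangle inequality, (10), and $\lambda g_1\le\frac18$ give
$$\sqrt{\frac{T_k}T}\le\sqrt{1-\frac{(D-\delta)g_3}{2\lambda g_1}}+\frac{\tau(D+\delta)}\rho\le1-2(D-\delta)(\lambda-\delta)+\tfrac34\lambda(D+\delta).$$
Also
$$\theta\ge1+\frac{\rho-D}{1+2\rho}+\frac{D\delta^2}\lambda .$$
Put $a=\delta/D$ and $b=\delta/\lambda$. We have $\rho-D\ge Da^2$ and $\lambda(1+2\rho)\le\frac13(1-D)(1+4D)\le\frac{25}{48}$. Thus
$$\frac{\theta-\sqrt{T_k/T}}{\lambda D}\ \ge\ \tfrac{48}{25}a^2+b^2+2(1-a)(1-b)-\tfrac34(1+a)=(a+b-1)^2+\tfrac{23}{25}a^2-\tfrac34a+\tfrac14 .$$
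This is positive, because $\frac9{16}<\frac{23}{25}$. $\square$

### A.5 Every singular set meets the planes

On $E$ and on $E_{\rm SVD}$, let $\omega$ be the 2-vector associated with the tangent plane as in A.1. By Lemma 3, (2) and (7), almost everywhere
$$J(\Phi_*\omega)\le b_0\,\theta\sqrt{g_1}\,w\,O\le b_0\,g_1^q\,W\,O, \tag{11}$$
with equality throughout on $E_{\rm SVD}$. At rank-two matrices, (11) follows by continuity in the point and the 3-plane, keeping the eigenbasis fixed. Since $J$ is a norm, (1) and (11) show that $\int_E|\Phi_*\omega|<\infty$.

**Lemma 4.** *For every unit vector $e$,*
$$\int_E|\langle\Phi_*\omega,p_e\rangle|\,d\mathcal H^3\ \ge\ \int_{E_{\rm SVD}}|\langle\Phi_*\omega,p_e\rangle|\,d\mathcal H^3 .$$

*Proof.* Let $Y=\{M^TM:M\in Z,\ |M|=1\}$.

**The topological obstruction.** Define $H:\mathbb A\setminus(Y\cup C_\infty)\to SO(3)$ by
$$H(G)=\begin{cases}f(-G^{1/2})\,f(G^{1/2})^{-1},&g_3\ge0,\\[2pt] 2v_3v_3^T-I,&g_3\le0,\end{cases}$$
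where $v_3$ is a unit eigenvector for $g_3$. In the second case $g_3$ is simple, because $G\notin C_\infty$. When $g_3=0$ we have $-G^{1/2}=(2v_3v_3^T-I)G^{1/2}$, so equivariance makes the two formulas agree. Thus $H$ is continuous. Outside a compact set, $H\circ\Phi^{-1}$ is the half-turn about $v_3$.

Along the unit circle of $P_e$, the eigenvalues are distinct and $v_3$ turns through the angle $\pi$ in $e^\perp$. The half-turns about $v_3$ then trace a full rotation about $e$, multiplied by a fixed half-turn. This loop is not contractible in $SO(3)$.

By homotopy, the same holds on large circles in any affine plane whose direction $P$ is close to $P_e$. So $H\circ\Phi^{-1}$ cannot be defined on all of such a plane. Every such plane therefore meets $\Phi(Y)\cup\Phi(C_\infty)$.

**The cone projects injectively.** Two points of $\mathbb A$ differ by an element of $P_e$ exactly when they have the same $\Gamma e$. On the cone, $\Gamma=D(vv^T-I/3)$ with $D\ge0$, and
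$$\tfrac29D^2+\tfrac13D\,e^T\Gamma e=|\Gamma e|^2,\qquad D(v\cdot e)\,v=\Gamma e+\tfrac13De .$$
The first equation determines $D$ from $\Gamma e$. The second determines $\pm v$ unless $D(v\cdot e)=0$.

Hence $\Phi(C)$ and $\Phi(C_\infty)$ have disjoint projections along $P_e$, and the projection is injective on $\Phi(C)$ off a null set. Let $\Omega\subset I/3+P_e^\perp$ be the projection of $\Phi(C)$. By the area formula, the right side of the lemma is $\operatorname{vol}\Omega$.

**Comparing projections.** Fix a compact set $\Omega_0\subset\Omega$. For $P$ close to $P_e$, the set $\Omega_0+P$ misses $\Phi(C_\infty)$. Otherwise a limit would give either an intersection for $P_e$, or a unit matrix in $P_e$ with a repeated eigenvalue. So the projection of $\Phi(Y)$ along $P$ contains that of $\Omega_0$.

The set $\Phi(Y)$ consists of $\Phi(\gamma(E))$, a purely unrectifiable set of $\sigma$-finite $\mathcal H^3$ measure, and a null set coming from rank-one matrices. By the Besicovitch–Federer theorem, only the first part contributes volume for almost every $P$. For those $P$, with unit 2-vector $p$, the area formula gives
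$$\int_E|\langle\Phi_*\omega,p\rangle|\,d\mathcal H^3\ge|\langle p,p_e\rangle|\operatorname{vol}\Omega_0 .$$
Let $P\to P_e$, and then exhaust $\Omega$ by compact sets. $\square$

### A.6 End of the proof

Average Lemma 4 over $e$ and apply (11):
$$b_0\int_Eg_1^qWO\ \ge\ \int_EJ(\Phi_*\omega)\ \ge\ \int_{E_{\rm SVD}}J(\Phi_*\omega)\ =\ b_0\int_{E_{\rm SVD}}g_1^qWO .$$
Since (1) is an equality for $Z_{\rm SVD}$, we obtain $c_q(Z)\ge c_q(Z_{\rm SVD})$.

Suppose that $\sigma<\infty$ and equality holds. Inequality (7) is strict off $Z_{\rm SVD}$, so $E\subset E_{\rm SVD}$ up to a null set. The two weighted areas agree, so $E$ has full measure in $E_{\rm SVD}$. As $Z$ is closed, it contains $Z_{\rm SVD}$. $\blacksquare$

## B Gradients

**The value for SVD.** The derivative of $\mathtt{SVDO}^+$ has nonzero singular values $2/(s_i+s_j)$ for $i<j$, with our signed $s_3$; this follows from the gradient formula in [1, §3.2]. The vector of signed singular values is 1-Lipschitz in $M$, so
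$$\operatorname{dist}(M,Z_{\rm SVD})=(s_2+s_3)/\sqrt2.$$
Hence $\kappa_{\mathtt{SVDO}^+}=\sqrt2\,\|M\|_2^q/\operatorname{dist}(M,Z_{\rm SVD})$, and $\mathbb P[\kappa_{\mathtt{SVDO}^+}>t]\sim2c_q(Z_{\rm SVD})/t^2$. Integrating in $t$ gives the equality in Corollary 1.

**Removing inessential singularities.** For general $f$, stratify the quotient of $Z$ in $X$ into finitely many smooth semialgebraic cells. Give the 3-cells disjoint tubular neighborhoods that shrink at their frontiers. The rotation bundle is trivial over each tube. There $f$ is a map from the cell times a punctured disc to $SO(3)$.

If the image of a circle in the disc is contractible, we can redefine $f$ inside the tube so that it is continuous across the cell. Doing this for all such cells gives an orthogonalization with a semialgebraic singular set $Z^*\subset Z$. The original $f$ is non-contractible on small normal circles around the 7-dimensional strata of $Z^*$. By Proposition 1 and equality in (1),
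$$\pi\int_{Z^*}\|M\|_2^{2q}\varphi\,d\mathcal H^7\ge c_q(Z_{\rm SVD}).$$

**The cost of an essential singularity.** We use the standard length estimate around a topological defect. A non-contractible loop in $SO(3)$ has Frobenius length at least $2\sqrt2\pi$. So the integral of $\|f'\|$ over each small normal circle is at least $2\sqrt2\pi$.

Let $b=\|M\|_2^q$ at the center of a normal disc of radius $\sqrt2b/t$. The integral of $(b\|f'\|-t)_+$ over this disc is at least
$$\int_0^{\sqrt2b/t}\big(2\sqrt2\pi b-2\pi rt\big)\,dr=\frac{2\pi b^2}t .$$
On compact pieces of the strata, the tubular Jacobian tends uniformly to 1 as $t\to\infty$. Likewise $\varphi$ and $\|M\|_2$ tend uniformly to their values at the center. Integrating and exhausting the strata gives
$$\liminf_{t\to\infty}t\,\mathbb E(\kappa_f-t)_+\ge2\pi\int_{Z^*}\|M\|_2^{2q}\varphi\,d\mathcal H^7\ge2c_q(Z_{\rm SVD}).\qquad\blacksquare$$

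## C Constants for pure noise

**SVD.** The signed singular values of $N$ have density
$$(2\pi)^{-1/2}\prod_{i<j}(s_i^2-s_j^2)\,e^{-(s_1^2+s_2^2+s_3^2)/2}\qquad\text{on } s_1\ge s_2\ge|s_3|.$$
Substitute $s_2=s+d/\sqrt2$ and $s_3=-s+d/\sqrt2$, where $d$ is the distance to $Z_{\rm SVD}$. Integrating over $d\le\varepsilon s_1^q$ gives
$$c_q(Z_{\rm SVD})=\sqrt{\tfrac2\pi}\iint_{s_1\ge s\ge0}s_1^{2q}\,s\,(s_1^2-s^2)^2e^{-s_1^2/2-s^2}\,ds\,ds_1=\frac{15\cdot7^q}8\int_{1/\sqrt3}^1u^{2q}(3u^2-1)^2du .$$
Evaluating the integral gives the first row of the table.

**Gram-Schmidt.** The distance to $Z_{\rm GS}$ is the smaller singular value of the first two columns. Their squared singular values $l_1\ge l_2$ have density proportional to $(l_1-l_2)e^{-(l_1+l_2)/2}$. So $l_2$ is exponential with mean 1, and $l_1-l_2$ is an independent $\chi_4^2$ variable. This gives $c_0=1$ and $c_1=\mathbb E[s_1^2\mid l_2=0]$.

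Given $l_2=0$, the nonzero singular values of $N$ are those of
$$\begin{pmatrix}\chi_4&\xi\\0&\chi_2\end{pmatrix},$$
with independent entries and $\xi$ standard Gaussian. The Gram matrix $H$ of this matrix has density proportional to $\sqrt{H_{11}}\,e^{-\operatorname{tr}H/2}$. Its trace has mean 7 and is independent of its normalized traceless part $(x,y)$. The latter has density proportional to $\sqrt{1+x}$ on the unit disc. Therefore
$$c_1(Z_{\rm GS})=\frac72\Big(1+\mathbb E\sqrt{x^2+y^2}\Big)=\frac72\Big(1+\frac47+\frac{\ln(1+\sqrt2)}{7\sqrt2}\Big)=\frac{11}2+\frac{\ln(1+\sqrt2)}{2\sqrt2}.$$
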